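# How Many Layers Does a Graph Transformer with Substructure Tokens Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Substructure tokens were introduced to let graph transformers profit from depth, but the depth that such a model needs has been unknown. We determine it, up to constant factors, for the task of computing every function of $n$-node graphs exactly. The model has no node identifiers. It combines global attention, biased by graph distance, with local attention on at most $tn$ sampled substructures of constant size, where $t$ is at least an absolute constant. When the sample covers the nodes evenly, $\Theta(1+\log\log n/\log t)$ layers are necessary and sufficient. When it may cover them unevenly, six layers suffice for every $n$, using $O(n)$ substructures of at most three nodes. Removing either the long-range bias or the substructures with more than two nodes raises the depth to $\Theta(1+\log n/\log t)$. With $o(n)$ substructures, no depth is enough.

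## 1 Introduction

Graph transformers let all nodes attend to one another, so a single layer already has a global receptive field. The usual reason for making a graph network deep therefore does not apply to them. Zhao et al. (2023) asked whether more layers help at all. They observed that existing models stop improving at about 12 layers, and proposed DeepGraph, which keeps improving up to 48. DeepGraph adds a token for each substructure in a sample of linear size, chosen to cover the nodes evenly, and lets that token attend only to its own nodes.

Their analysis bounds how fast representations lose diversity. It leaves open whether any function requires a deep model, and whether there is a depth beyond which nothing new can be expressed. The standard theory does not answer this. A model that uses *all* substructures of bounded size is limited by a Weisfeiler–Leman test of fixed dimension, and so confuses some graphs at every depth (Cai et al., 1992). A *sample* of substructures breaks symmetry and escapes that limit.

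In this work, we find the depth at which a model with sampled substructures becomes universal. Up to this depth more layers are needed, and beyond it they add no expressive power. Table 1 gives the answer.

| Substructure size | Distance bias | Coverage | Depth for universality |
|---|---|---|---|
| at most $s$, $s\ge3$ | full | even | $\Theta(1+\log\log n/\log t)$ |
| at most $s$, $s\ge3$ | full | unrestricted | at most $6$ |
| at most $2$ | full | either | $\Theta(1+\log n/\log t)$ |
| at most $s$, $s\ge2$ | bounded range | either | $\Theta(1+\log n/\log t)$ |

*Table 1: Optimal depth on all $n$-node graphs with at most $tn$ substructure tokens, for fixed $s$ and $t\ge t_0$.*

We make three contributions.

- We prove a tight trade-off between depth and tokens under even coverage. For fixed $t$, no constant depth is universal, whatever the sampler and the width.
- We give an uneven sampler with which six layers compute every graph function without error.
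- We show that local and global attention are both needed for these depths, and that a linear number of tokens is needed at any depth.

The results concern asymptotic expressive power with unrestricted width. The upper bounds use samplers designed for the purpose, which may repeat a substructure, and the constant $t_0$ is very large.

## 2 Related Work

**Graph transformers.** Distance biases were used by Ying et al. (2021), and Zhang et al. (2023) characterized their power by a color refinement with distances. Lemma 1 adapts that correspondence. Sanford et al. (2024) and Bechler-Speicher et al. (2026) study the depth needed for particular graph problems under other tokenizations.

**Universal graph networks.** Networks become universal when nodes carry unique identifiers (Loukas, 2020), or random features that act as such (Abboud et al., 2021). Random features from a fixed finite set detect local structure in bounded-degree graphs (Sato et al., 2021). However, they can need exponentially many trials to separate two graphs (Nerem et al., 2026). Universality from substructure counts is known for substructures with $n-1$ nodes, assuming the reconstruction conjecture (Bouritsas et al., 2022). We obtain exact universality from one linear-size sample of unlabeled substructures with at most three nodes, together with the optimal depth.

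**Labelings and reconstruction.** Identifying a node by the labels it sees at each distance is the subject of multiset dimension and identification colorings (Simanjuntak et al., 2017; Chartrand et al., 2021). Our Lemma 2 finds such labelings with the resampling argument of Moser (2009), in the form developed by Achlioptas and Iliopoulos (2016). It counts paths as in nonrepetitive coloring (Alon et al., 2002). Spreading a long string over many nodes is standard in distributed computing (Ghaffari and Kuhn, 2019; Balliu et al., 2024). Theorem 3 uses the principle of unique overlaps from shotgun assembly (Mossel and Ross, 2019).

## 3 Preliminary

### 3.1 Graph and Substructure

Graphs are simple, undirected and unlabeled, with $n\ge2$ nodes. Logarithms are to base 2. We write $d_v$ for the degree of $v$, and $S_i(v)$ for the set of nodes at distance $i$ from $v$. Nodes in different components are at distance $\infty$. Let $\Delta_v$ be the largest degree among $v$ and its neighbors, with $\Delta_v=1$ if $v$ is isolated.

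A *substructure* is a node set that induces a connected subgraph, and a *sample* is a multiset of substructures. A *$(t,s)$-sampler* is a randomized rule that assigns to each graph a sample of at most $tn$ substructures, each with at most $s$ nodes. Renumbering the nodes at random beforehand makes any sampler equivariant.

The sampler is *even* if each node $v$ lies in at most $t\max(d_v,1)$ members of the sample. We allow the degree factor because the center of a star lies in every substructure with more than one node.

### 3.2 Transformer

We follow the architecture of Zhao et al. (2023). There is one token for each node and one for each member of the sample. All node tokens start in the same state. A substructure token starts in a state determined by the isomorphism type of its induced subgraph.

Each layer applies multi-head softmax attention. A substructure token attends to its own nodes. A node token attends to the substructures containing it and to all nodes, with the score between nodes in each head given by

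$$\hat A_{uv}=\frac{(h_uW^Q)(h_vW^K)^\top}{\sqrt{d_k}}+\beta_{\operatorname{dist}(u,v)} .$$

The bias has *range $r$* if $\beta$ is constant on distances greater than $r$. The new state of a token is an arbitrary function of its old state and the outputs of the heads. This function stands for the residual connection, normalization and feed-forward network. The output of the network is an arbitrary function of the mean final node state.

Let $\chi_0$ record the kind of each token and, for a substructure, its isomorphism type. For nodes $v$ and substructures $T$, define colors by

$$\chi_{k+1}(v)=\big(\chi_k(v),\ \{\!\{(\operatorname{dist}(v,x),\chi_k(x))\}\!\}_{x},\ \{\!\{\chi_k(T)\}\!\}_{T\ni v}\big),$$

$$\chi_{k+1}(T)=\big(\chi_k(T),\ \{\!\{\chi_k(v)\}\!\}_{v\in T}\big).$$

For range $r$, replace $\operatorname{dist}$ by $\min(\operatorname{dist},r+1)$. The *depth-$L$ histogram* is the multiset of node colors $\chi_L(v)$.

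**Lemma 1.**

(a) *The output of an $L$-layer network is a function of the depth-$L$ histogram.*

(b) *Fix $n,t,s$. On samples that cover every node, each function of the depth-$L$ histogram is computed by some $L$-layer network.*

(c) *With the full bias, if $\chi_k$ is injective on the nodes of each component, then the graph can be recovered from the depth-$(k+2)$ histogram.*

The proof is in Appendix A.1. We say that a token *knows* a quantity after $k$ layers if its color $\chi_k$ determines that quantity.

## 4 Theoretical Results

We first define the depth at which expressive power saturates. We then determine it for even samplers, and show that it becomes constant when evenness is dropped.

### 4.1 Definition of Universal Depth

**Definition 1.** A sampler is *universal at depth $L$* if, for every isomorphism-invariant function $f$ of $n$-node graphs, some $L$-layer network outputs $f(G)$ on every graph $G$ and every sample the sampler can produce. The *universal depth* of a class of samplers is the least $L\ge1$ at which some member is universal.

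By Lemma 1, a sampler that covers every node is universal exactly when the histogram determines the graph. Our lower bounds count histograms. They therefore hold even if the sampler has unlimited computing power and the network must be correct on only one sample per graph.

Below, $t_0$ is a sufficiently large absolute constant. Other implicit constants may depend on $s$ and $r$.

### 4.2 Even Coverage Makes Depth Necessary

**Theorem 1 (Depth under even coverage).** *Fix $s\ge3$. For all $t\ge t_0$, the universal depth of even $(t,s)$-samplers is*

$$\Theta\!\left(1+\frac{\log\log n}{\log t}\right).$$

*The upper bound is attained by a sampler with expected running time polynomial in $n$ and $t$.*

*The lower bound also holds for independent sampling. Here substructures of size at most $s$ have independent Poisson multiplicities, the evenness bound holds in expectation, and the network must be correct with probability at least $2/3$ on each graph.*

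The proof is in Appendix A.2. For fixed $t$, the largest graphs on which $L$ layers can be universal have size doubly exponential in $L$. Depth is therefore indispensable, although little of it is needed.

The hard instances contain a node of high degree, which makes distances uninformative. Without such nodes, as in molecules, the need for depth disappears.

**Corollary 1.** *On graphs of maximum degree at most $\Delta$, where $\Delta\ge2$, some even $(\Delta^{O(1)},1)$-sampler is universal at depth four.*

### 4.3 Uneven Coverage for Shallow Models

Under even coverage, a node of low degree gathers information from only a few substructures per layer. An uneven sampler can make a few nodes highly recognizable and let all other nodes refer to them.

**Theorem 2 (Six layers suffice).** *There is a $(t_0,3)$-sampler, running in expected polynomial time, that is universal at depth six for every $n$.*

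Section 5 gives the construction and proves that it is correct. Appendix A.3 bounds the number of tokens.

## 5 Approach

The goal is to give the nodes of each component distinct names. Local attention delivers a random key of $O(\log 2\Delta_v)$ bits to each node $v$. Global attention then combines these short keys into names.

### 5.1 Substructure Sampling

**Keys.** Draw independent uniform keys $z_v\in\{0,\dots,(2\Delta_v)^4-1\}$. The *profile* of a node $u$ is

$$P(u)=\Big(\sum_{x\in S_i(u)}z_x\Big)_{i=0,1,2,\dots}.$$

In each component, number the nodes that share a profile $1,2,\dots$. The number $\rho_v$ given to $v$ is its *rank*. Write $z_v$ with 20 digits in base $B_v=\lceil(2\Delta_v)^{1/5}\rceil$.

**Landmarks.** Independently of the keys, draw independent integers $X_v\ge1$ with $\Pr(X_v=j)\propto j^{-4}$. Write

$$X_v-1=\tau+7p+140a,\qquad 0\le\tau<7,\quad 0\le p<20,$$

and call $\tau,p,a$ the *tag*, *position* and *digit* of $v$.

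A tag $\tau$ *beats* $\tau'$ if $\tau-\tau'\in\{1,2,4\}$ modulo 7. This relation is asymmetric. Any two tags, equal or not, are both beaten by some tag, because every residue is a difference of two elements of $\{1,2,4\}$. This is the classical seven-vertex tournament (Erdős, 1963).

**Paths.** Let $h(v)=v$ if no neighbor of $v$ has larger degree. Otherwise let $h(v)$ be a neighbor of largest degree. Call $v$ *served* if $X$ takes each of the values $1,\dots,140B_v$ on the neighbors of $h(v)$ other than $v$.

For each served $v$ and each $0\le p<20$, choose such a neighbor $x$ with position $p$, with digit equal to the $p$-th digit of $z_v$, and with a tag that beats those of $v$ and $h(v)$. Add the connected set $\{v,h(v),x\}$ to the sample. We call $v$ its *owner* and $x$ its *landmark*.

**Singletons.** Put $y_v=1$ if $v$ is served, and $y_v=z_v+2$ otherwise. Fix a prefix-free binary code that gives each integer $j\ge1$ a word of length at most $2\log j+1$. Let $N_v$ be the integer whose bits, from the least significant, are the code of $X_v$, the code of $y_v$, and the bits of $\rho_v$. Then

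$$1\le N_v\le 8X_v^2\,y_v^2\,\rho_v. \tag{1}$$

Add $N_v$ copies of $\{v\}$. If the sample has more than $t_0n$ members, start again.

### 5.2 Local Attention on Substructures

After one layer, each node knows $d_v$ and $N_v$, and hence $X_v$, $y_v$ and $\rho_v$. After two layers it knows $\Delta_v$, and each substructure token knows the pairs $(X,d)$ of its members.

In a token with two or three nodes, the landmark is the unique member whose tag beats all the others. The owner is the remaining member of least degree. Its pair $(X,d)$ differs from that of every other member. After three layers, each node can therefore recognize the tokens it owns. A served node reads its key from their landmarks, and an unserved node reads its key from $y_v$.

### 5.3 Global Attention on Nodes

The fourth layer uses the distance bias to give each node its profile. The pairs $(P(v),\rho_v)$ are distinct within each component, so $\chi_4$ is injective there. By Lemma 1(c), the depth-six histogram determines the graph. This holds for every outcome of the random choices, which affect only the size of the sample.

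## 6 Ablation Study

We now remove each ingredient in turn. All comparisons in this section are proved, and concern the best possible sampler.

**Theorem 3 (Local or global attention alone).** *Suppose that $s=2$, or that $s\ge2$ is fixed and the bias has fixed range $r\ge1$. For all $t\ge24$, the universal depth of $(t,s)$-samplers is*

$$\Theta\!\left(1+\frac{\log n}{\log t}\right).$$

*The same holds for even $(t,s)$-samplers.*

The proof is in Appendix A.4. For bounded range, the lower bound holds on graphs of maximum degree three, where Corollary 1 needs only four layers. With the full bias and a fixed large $t$, passing from two-node to three-node substructures lowers the depth from $\Theta(\log n)$ to at most six.

**Theorem 4 (Linearly many tokens are necessary).** *For every $s$ there is $c_s>0$ such that, for all large $n$, no $(c_s,s)$-sampler is universal at any depth.*

The proof is in Appendix A.5.

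## 7 Conclusions

Whether more layers increase the expressive power of a graph transformer depends on how its substructures are sampled. With linearly many tokens and even coverage, the model needs $\Theta(\log\log n)$ layers. Uneven coverage reduces this to a constant, while weakening local or global attention raises it to $\Theta(\log n)$. It remains open whether the same depths can be reached with fewer substructures than nodes, and whether training finds such networks.

## Appendix A. Proof of Theorems

We use one external result. For large even $m$, there are $m^{3m/2}e^{-O(m)}$ labeled cubic graphs on $m$ nodes (Bender and Canfield, 1978). Hence there are at least $m^{m/3}$ up to isomorphism.

### A.1 Proof of Lemma 1

(a) The attention output of a token depends only on its own state and on the multiset of states and biases it attends to. By induction, its state after $k$ layers is a function of $\chi_k$.

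(b) There are finitely many colors. Suppose that the states are one-hot codes of $\chi_k$, and use zero queries and keys. A substructure token receives the mean code of its nodes. It knows its size, so it recovers their multiset.

At a node $v$, a head with zero bias returns $\mathbf a/Z$, where $\mathbf a$ counts the colors of the tokens that $v$ attends to. The node coordinates of $\mathbf a$ sum to $n$, which determines $Z$ and $\mathbf a$.

For each distance value $i$, use a head with bias $\ln2$ at $i$ and zero elsewhere. It returns $(\mathbf a+\mathbf a_i)/Z_i$, where $\mathbf a_i$ counts the colors at distance $i$. Since $v$ is covered, some substructure coordinate of $\mathbf a$ is nonzero, while that coordinate of $\mathbf a_i$ is zero. This determines $Z_i$ and $\mathbf a_i$.

The token-wise map can thus output the code of $\chi_{k+1}$. The mean of the final node codes determines the histogram.

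(c) The color $\chi_{k+2}(v)$ lists, for each node at finite distance from $v$, its color $\chi_k$ and those of its neighbors. These colors are distinct, so the list describes the component of $v$. The number of components isomorphic to a graph $H$ is the number of nodes reporting $H$, divided by the order of $H$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

An even sampler cannot afford the occasional large ranks used in Section 5. The following lemma avoids them altogether.

**Lemma 2 (Collision-free keys).** *Let $1\le\ell_1\le\ell_2\le\cdots$ be integers, and put $w_j=j\ell_j$. Suppose the nodes are partitioned into clusters, each with a level $j\ge1$. Suppose that a cluster of level $j$*

- *has diameter at most $6j$ in $G$,*
- *has at most $2^{4w_j}$ nodes, and*
- *satisfies $\Delta_v\le2^{\ell_j}$ at each of its nodes.*

*Let each node $x$ have an address $\iota(x)$, unique within its cluster $c(x)$. Then each cluster $c$ of level $j$ can be given an integer key $0\le z_c<2^{162w_j}$ so that the multisets*

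$$\{\!\{(\operatorname{dist}(u,x),\ \iota(x),\ z_{c(x)})\}\!\}_x$$

*are distinct for distinct nodes $u$ of the same component. The keys can be found in expected time polynomial in $n$ and their length.*

**Proof.** Consider a pair $e=\{u,v\}$ at finite distance $k\ge1$. Its *shells* are the sets $\Lambda_i=S_i(u)\cup S_i(v)$ for $0\le i<k/2$. All the spheres involved are disjoint, and $\Lambda_i$ is the set of nodes at distance $i$ from $\{u,v\}$.

Let $E_e$ be the event that, for every $i<k/2$, the multisets of pairs $(\iota,z)$ on $S_i(u)$ and $S_i(v)$ agree. It suffices to avoid all these events. A cluster *meets* $e$ if it intersects a shell of $e$. The event $E_e$ depends only on the keys of such clusters.

*Step 1: selecting keys.* Go through the clusters that meet $e$ in order of non-increasing level. Select a cluster if it shares no shell with one already selected. Let $R_e$ be the set of selected clusters, and let $W_e$ be the sum of their weights $w_j$.

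Let $j(i)$ be the highest level of a cluster intersecting $\Lambda_i$. That cluster shares a shell with a selected cluster, possibly itself, of some level $j\ge j(i)$. Charge $i$ to the selected cluster. The shell indices of a cluster of level at most $j$ differ by at most $6j$. So a selected cluster of level $j$ is charged at most $18j+1\le19j$ times, and

$$\sum_{i<k/2}\ell_{j(i)}\le19W_e. \tag{2}$$

Fix all keys outside $R_e$. For $c\in R_e$, pick a node $x\in c$ in a shell $\Lambda_i$. If $E_e$ holds, the keys of the nodes with address $\iota(x)$ have the same sum on $S_i(u)$ as on $S_i(v)$. This equation contains $z_c$ exactly once and contains no other selected key. Hence

$$\text{at most one assignment of the keys in }R_e\text{ makes }E_e\text{ true.} \tag{3}$$

*Step 2: counting pairs.* We claim that a cluster $c$ meets at most $2^{158W}$ pairs $e$ with $W_e=W$.

Give a walk $x_0,\dots,x_m$ the cost $\prod_{i<m}2d_{x_i}$. The reciprocal costs of the walks of length $m$ from a fixed node sum to at most $2^{-m}$. Thus at most $2Y$ walks from that node have cost at most $Y$.

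Suppose $c$ meets $e$. Pick $x\in c$ in a shell, and name the pair so that $x$ is closer to $u$ than to $v$. A node in or adjacent to $\Lambda_i$ satisfies $2d\le4^{\ell_{j(i)}}$. We specify $e$ in three choices.

- There are at most $2^{4W}$ choices of $x$, because the first selected cluster has level at least that of $c$.
- A shortest path from $x$ to $u$ stays in the shells and visits each at most once. By (2), it costs at most $2^{38W}$.
- A shortest path from $u$ to $v$ visits each shell twice, and may have one further node adjacent to the last shell. It costs at most $2^{114W}$.

This gives at most $4\cdot2^{156W}\le2^{158W}$ pairs. With $\xi_e=2^{-160W_e}$, it follows that every cluster $c$ satisfies

$$\sum_{e\,:\,c\text{ meets }e}\xi_e\le\sum_{W\ge1}4^{-W}=\tfrac13. \tag{4}$$

*Step 3: resampling.* Let $\Gamma(e)$ be the set of pairs met by some cluster of $R_e$. It contains $e$. Fix an order on the pairs.

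The procedure $\mathrm{Fix}(e)$ redraws the keys of $R_e$ uniformly. It then goes through the pairs $f\in\Gamma(e)$ in order, and calls $\mathrm{Fix}(f)$ if $E_f$ currently holds. By induction, a call that returns leaves $E_e$ false and makes no previously false event true.

Start from uniform keys. Go through all pairs in order, and call $\mathrm{Fix}(e)$ if $E_e$ holds. If this process ends, all events are false.

Put $p_e=2^{-162W_e}$. Consider a measure on key assignments that is pointwise at most $\alpha$ times the uniform measure. By (3), restricting it to $E_e$ and redrawing $R_e$ gives a measure that is at most $\alpha p_e$ times uniform. Therefore the first $K$ calls equal a given sequence $e_1,\dots,e_K$ with probability at most $\prod_ip_{e_i}$.

This sequence is determined by its recursion forest. The roots of the forest are distinct pairs, and the children of a call on $e$ are distinct members of $\Gamma(e)$. Give a forest the weight $\prod 2p_e$, taken over its calls. By (4) and $|R_e|\le W_e$,

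$$2p_e\prod_{f\in\Gamma(e)}(1+\xi_f)\le2p_e\exp(|R_e|/3)\le\xi_e .$$

Induction on height shows that the finite trees rooted at $e$ have total weight at most $\xi_e$. There are at most $n$ clusters, so by (4) all forests together have weight at most $\prod_e(1+\xi_e)\le\exp(n/3)$.

The probability of at least $K$ calls is thus at most $2^{-K}\exp(n/3)$. The process ends after $O(n)$ calls in expectation. ∎

**Proof of Corollary 1.** Apply Lemma 2 with single-node clusters of level 1 and $\ell_1=\lceil\log\Delta\rceil$. Sample $z_v+1$ copies of each $\{v\}$. Nodes know their keys after one layer, so $\chi_2$ is injective on each component. Lemma 1 gives depth four. ∎

**Upper bound of Theorem 1.** Let $b=\lfloor(\log t-1)/C\rfloor$ for a large absolute constant $C$. Take $t_0$ large enough that $b\ge8$. By sampling between $1$ and $t/2$ copies of $\{v\}$, we can make $v$ *display* any $Cb$ bits, which it knows after one layer.

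*Levels.* Start from $n$ and repeatedly apply $D\mapsto\log^2D$ until the value is at most $2^b$. Call the resulting numbers $n=D_J>\dots>D_1$, and put $D_0=-1$. Since $\log^2D\le D/4$ for $D\ge256$, we have $D_j\ge2^j$.

Put $\ell_j=\lceil\log D_j\rceil$ and $w_j=j\ell_j$. Then

$$w_1\le b,\qquad w_j\le\ell_j^2\le4D_{j-1}\quad(j\ge2). \tag{5}$$

We have $J=O(1+\log^*n)$ always, and $J\le3$ when $2^b\ge(2\log\log n)^2$. In either case $J=O(1+\log\log n/b)$.

*Clusters.* For $j=J,\dots,1$, perform two steps.

1. Choose a maximal family of nodes with degree in $(D_{j-1},D_j]$ whose closed neighborhoods are disjoint from one another and from all existing clusters. Each such neighborhood becomes a cluster of level $j$, organized as a star rooted at its center.
2. Twice, let every unclustered node with a clustered neighbor join the cluster of one such neighbor, as its child.

By maximality, after stage $j$ the closed neighborhood of every node of degree greater than $D_{j-1}$ is clustered. So all nodes are clustered at the end.

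A node in a cluster of level $j$ was unclustered when stage $j$ began, and hence has $\Delta_v\le D_j$. The tree of that cluster has height at most $2j+1$. Its diameter is therefore at most $6j$, and its size is at most $D_j^{2j+2}\le2^{4w_j}$. The clusters satisfy the hypotheses of Lemma 2.

*Addresses.* Let $g=\lceil\log^2n\rceil$. Split the children of each node into groups with sizes in $[g,2g)$, using one group if there are fewer than $g$ children. Number the groups from 0. Arrange each group as a balanced $2^b$-ary tree, called its *heap*, of height $O(1+\log\log n/b)$.

The address of $v$ lists the group number and heap position of each non-root node on the path from the cluster root to $v$. Addresses are distinct within a cluster. Choose cluster keys by Lemma 2.

*Tokens.* For each node $v$ with cluster parent $p(v)$, sample $\{v,p(v)\}$. If $v$ also has a heap parent $v'$, sample $\{v,p(v),v'\}$. This set is connected because $p(v')=p(v)$.

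Each node displays:

- its depth modulo 3 in its cluster tree and in its heap, and whether it is the root of either;
- its index among its heap siblings;
- one bit of its group number, so that the group spells out this number in heap order;
- its share of the cluster key.

A root of level 1 displays its whole key, which has at most $162b$ bits by (5). For a root of level $j\ge2$, group 0 of its children has at least $D_{j-1}$ members. By (5), these members can spell out the key with $O(1)$ bits each. All displays thus fit in $Cb$ bits.

The sample has at most $(t/2+2)n$ members, and $v$ lies in at most $t/2+2^b+2+2d_v$ of them. So we have an even $(t,3)$-sampler.

*Decoding.* In a two-node token, the depths modulo 3 show which member is the parent. In a three-node token, the cluster depths single out the two siblings, and the heap depths show which of them is the heap parent. The members of a token have different displays, so each recognizes its own role. Information can therefore cross any tree edge or heap edge, in either direction, in two layers.

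One pass up and down each heap tells every member its heap position, its group number and any key stored in the group. Each cluster root of level at least 2 reads its key from group 0. One pass down each cluster tree then tells every node its address and its cluster key. This takes $O(1+J+\log\log n/b)$ layers.

By Lemma 2, one more layer makes the colors injective on each component. Lemma 1 completes the proof, since $b=\Theta(\log t)$. ∎

**A locality lemma.** For the lower bounds, suppose either that the bias has range $r$, or that $G$ has a designated *apex* $a$ adjacent to all other nodes. In the second case put $r=1$.

Define an auxiliary graph $G^+$. Its vertices are the nodes other than $a$ and the substructure tokens other than copies of $\{a\}$. Two nodes at distance at most $r$ are joined by an edge labeled with that distance. Each token is joined to its members other than $a$, and is labeled with its initial color and with whether it contains $a$.

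**Lemma 3.** *The depth-$L$ histogram is determined by the multiset of rooted radius-$L$ balls around the nodes of $G^+$, together with the multiplicity of $\{a\}$ if there is an apex.*

**Proof.** Take two inputs with the same data. We show by induction on $k\le L$ that vertices with isomorphic radius-$k$ balls have the same color $\chi_k$, and that the apexes do too. This implies that the depth-$k$ histograms agree. The case $k=0$ is clear.

Assume the claim for some $k<L$. The radius-$(k+1)$ ball of a vertex determines the colors $\chi_k$ of its neighbors in $G^+$. Together with the color of the apex, this settles the case of a substructure token.

For a node, all the remaining nodes other than the apex have the same distance value: 2 in the apex case, and $r+1$ otherwise. Their multiset of colors is obtained by subtraction from the histogram.

The apex sees the other nodes at distance 1, and the tokens containing it. Copies of $\{a\}$ are accounted for by their multiplicity. Every other such token $T$ is seen by exactly $|T|-1$ nodes of $G^+$, so the multiset of their colors is also determined. ∎

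**Lower bound of Theorem 1.** Let $m$ be the even member of $\{n-2,n-1\}$. Take a cubic graph on $m$ nodes, add an isolated node if needed, and add an apex. This gives at least $m^{m/3}$ non-isomorphic graphs. Every node other than the apex has degree at most 4.

Let $Y_v$ be the size of the radius-$L$ ball around $v$ in $G^+$. For an even sampler, $G^+$ has maximum degree at most $4t+s+3$, so $Y_v\le(C_st)^L$. A ball has a self-delimiting description of $O(Y_v^2)$ bits. The multiplicity of $\{a\}$ takes $O(tn)$ bits in unary.

By Lemma 3, every histogram thus has a description of at most $n(C_s't)^{2L}$ bits. Different graphs need different histograms, so

$$n(C_s't)^{2L}\ge\tfrac m3\log m-1 .$$

This gives $L=\Omega(\log\log n/\log t)$.

For Poisson sampling, explore the ball breadth-first, revealing at each node the multiplicities not yet revealed. The exploration is dominated by a branching process with offspring $\zeta=s+3+\mathrm{Poisson}(4t)$. The size of its $k$-th generation has second moment at most $(\mathbb E\zeta^2)^k$. Hence $\mathbb EY_v^2\le(C_st)^{2L}$, after enlarging $C_s$.

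By Markov's inequality, the description has at most $n(C_s't)^{2L}$ bits with probability at least $1/2$. A network computing an injective graph invariant is correct with probability at least $2/3$. So each graph has a sample with both properties, and the same count applies. ∎

### A.3 Proof of Theorem 2

Section 5 proves correctness. It remains to show that one attempt produces $O(n)$ tokens in expectation.

*Ranks.* Let $u=x_0,\dots,x_k=v$ be a shortest path with $k\ge1$. For $i<k/2$, the spheres $S_i(u)$ and $S_i(v)$ are all disjoint. The events that the $i$-th entries of $P(u)$ and $P(v)$ agree are therefore independent.

The $i$-th equation contains each of $z_{x_i}$ and $z_{x_{k-i}}$ exactly once. Its probability is at most

$$\min\{(2\Delta_{x_i})^{-4},(2\Delta_{x_{k-i}})^{-4}\}\le(2\Delta_{x_i})^{-2}(2\Delta_{x_{k-i}})^{-2}.$$

If $k$ is even, the midpoint has degree at most $\Delta_{x_{k/2-1}}$. Hence

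$$\Pr\big(P(u)=P(v)\big)\le\prod_{\substack{0\le i\le k\\ i\ne k/2}}(2\Delta_{x_i})^{-2}\le\prod_{i<k}(2d_{x_i})^{-1}.$$

Summed over all walks of length $k$ from $u$, the right side is at most $2^{-k}$. So in expectation at most one other node of the component shares the profile of $u$. This gives $\mathbb E\rho_u\le2$.

*Unserved nodes.* The node $h(v)$ has at least $\Delta_v-1$ neighbors other than $v$. Each takes a given value up to $140B_v$ with probability at least $\tfrac12(140B_v)^{-4}$. Since $B_v=O(\Delta_v^{1/5})$,

$$\Pr(v\text{ unserved})\le140B_v\exp\!\Big(-\frac{\Delta_v-1}{2(140B_v)^4}\Big)\le C\exp(-c\Delta_v^{1/5})$$

for absolute constants $C,c>0$. As $y_v\le(2\Delta_v)^4+1$, we get $\mathbb Ey_v^2=O(1)$ uniformly over all graphs.

*Total.* The variable $X_v$, the event that $v$ is served, and the rank $\rho_v$ are mutually independent. Also $\mathbb EX_v^2<\infty$. By (1),

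$$\mathbb EN_v\le16\,\mathbb EX_v^2\,\Big(1+\big((2\Delta_v)^4+1\big)^2\Pr(v\text{ unserved})\Big)=O(1).$$

There are at most $20n$ other tokens. For large enough $t_0$, Markov's inequality shows that each attempt succeeds with probability at least $1/2$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** We give an even $(t,2)$-sampler that needs only range 1. Take a depth-first search forest of $G$, and sample each of its edges once. Let $q=\lfloor t/12\rfloor\ge2$. Using between $1$ and $6q$ singletons, each node displays its depth modulo 3, a root flag, and an independent uniform symbol from $\{1,\dots,q\}$. As before, information crosses a forest edge in two layers.

Let $k=\lceil3\log n/\log q\rceil$, and let $v_i$ be the $i$-th ancestor of $v=v_0$. The *name* of $v$ is the sequence of displays of $v_0,\dots,v_{k-1}$, cut short if it reaches the root.

Suppose $u$ and $v$ have depth at least $k-1$ and $u_{k-1}\ne v_{k-1}$. Assume that $u$ is at least as deep as $v$. Equality of their names imposes $k$ equations on the symbols. The symbol of $u_i$ occurs once in the $i$-th equation and in no later one. So the names agree with probability at most $q^{-k}\le n^{-3}$.

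Redraw the symbols until no such pair has equal names. Then nodes with equal names have equal depth. If that depth is at least $k-1$, they also have the same $(k-1)$-th ancestor.

Decorate each node with its name and the set of names of its neighbors in $G$. Let $F_i(v)$ be the decorated subtree below $v$, truncated at depth $i$. Each node knows $F_k(v)$ after $O(k)$ layers.

If $v$ has a descendant $k-1$ levels below it, then no other node has the same tree $F_{k-1}(v)$. Otherwise $F_{k-1}(v)$ is the entire subtree of $v$. We can therefore rebuild the decorated forest from the histogram, starting at the flagged roots. At a node of the first kind, look up its unique tree $F_k(v)$, which gives $F_{k-1}$ for each child. At a node of the second kind, the subtree is already complete.

Every edge of $G$ joins a node to one of its ancestors in a depth-first search forest. A proper ancestor $x$ of $v$ is adjacent to $v$ exactly when its name is among the neighbor names of $v$. Indeed, a neighbor with that name has the same depth as $x$, so it is the ancestor $x$ itself. This recovers $G$.

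**Lower bound.** If $s=2$, we use an apex and put $r=1$. Otherwise the bias has range $r$ and we use no apex. Let $R=\max(r,s)$ and $p=2(L+1)R+1$. We may assume that $n$ is large and $p\le\log n$, since otherwise the bound is immediate.

Let $m$ be the largest even integer at most $n/(2p)$. Take a cubic graph on $m$ nodes, and replace each edge by a path with $p$ edges. Add isolated nodes, and then the apex if one is used, to reach $n$ nodes. This gives at least $m^{m/3}$ non-isomorphic graphs.

For each of the $m$ original nodes, its *spider* consists of the nodes within distance $p-1$ of it in the subdivided graph. All spiders have the same shape, and each node lies in at most two of them.

Every node of the subdivided graph is within distance $(p-1)/2$ of exactly one original node. Its radius-$L$ ball in $G^+$ is determined by the tokens whose non-apex members lie in that node's spider. Here we use that, for $s=2$, a token containing the apex has at most one other member.

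Number the nodes of each spider in a standard way, and record the multiplicity of every possible token in it. Also record the multiplicities at the padding nodes, and that of $\{a\}$. The record is a vector of $O(n)$ nonnegative integers with sum at most $2tn$, so there are $t^{O(n)}$ records. By Lemma 3, the record determines the histogram.

Universality thus requires $m^{m/3}\le t^{O(n)}$. Since $m\ge n/(3p)\ge\sqrt n$, this gives $p=\Omega(\log n/\log t)$, and hence the same bound for $L$. ∎

### A.5 Proof of Theorem 4

We use the familiar pair consisting of a six-cycle and two triangles, as do Nerem et al. (2026). Take a path on $N=\lfloor n/7\rfloor$ nodes. Join each path node to all six nodes of its own *gadget*, which is either a six-cycle or two disjoint triangles. Pad with isolated nodes. This gives at least $2^{N-1}$ non-isomorphic graphs on a common node set.

Call a gadget *touched* if some sampled substructure contains one of its nodes. Consider two inputs with the same sample and the same touched gadgets.

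In either kind of gadget, a node has two other gadget nodes at distance 1 and three at distance 2. Its distances to nodes outside the gadget do not depend on the kind. By induction on the layer, the six nodes of an untouched gadget share one color, and every token has the same color in both inputs. At any depth, the histogram is therefore determined by the sample and the touched gadgets.

All these graphs are subgraphs of one graph of maximum degree 8. Hence there are at most $Cn$ possible substructures, where $C$ depends only on $s$. There are at most $(e(C+c)/c)^{cn}$ samples of size at most $cn$, and each touches at most $scn$ gadgets. The number of histograms is at most

$$\big(2^s\,e\,(C+c)/c\big)^{cn}.$$

For sufficiently small $c=c_s$ and large $n$, this is less than $2^{N-1}$. ∎
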